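# Exponential squared loss estimation and minimax rates for varying coefficient partially functional linear regression models with heavy-tailed covariate scales

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study varying coefficient partially functional linear regression models whose covariates and errors may have no finite moments. The errors are symmetric, and moment and identifiability conditions are imposed only after the covariates are divided by observed scales. We construct estimators from the exponential squared loss and bound their errors for every distribution of the scales. For power-law scales of infinite variance, we obtain rates polynomially faster than the classical ones, with matching minimax lower bounds outside one boundary case. Independent scales leave the two components uncoupled. A common scale makes the rougher component slow down the smoother one, and with a single varying coefficient a further phase transition occurs at tail index 1/2. Some of the upper bounds need a sign symmetry of the functional covariate. If the eigenfunctions are unknown, an additional restriction is needed, which holds whenever the squared error rate of the slope is no faster than $1/n$.

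**Keywords:** exponential squared loss function, varying coefficient partially functional linear regression models, infinite variance, minimax rates

**MSC 2020:** 62G05, 62G35, 62C20

## 1 Introduction

Varying coefficient models let the effects of explanatory variables change smoothly with an index variable, and so combine the interpretability of linear regression with nonparametric flexibility [1,2]. For coefficients of smoothness $r$, the usual benchmark for the squared error is the rate $n^{-2r/(2r+1)}$ of Stone [3].

When a predictor is a curve, the basic tool is the functional linear model. If the eigenvalues of the predictor decay like $j^{-a}$ and the coefficients of the slope like $j^{-b}$, the benchmark is the rate $n^{-(2b-1)/(a+2b)}$ of Hall and Horowitz [4]. Peng et al. [5] joined the two structures in the varying coefficient partially functional linear regression model (VCPFLRM)

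$$Y=Z^T\beta(U)+\int_0^1\alpha(t)X(t)\,dt+\varepsilon. \tag{1}$$

Here $Z\in\mathbb R^p$, $U\in[0,1]$, $\beta=(\beta_1,\dots,\beta_p)^T$, and $X$ and $\alpha$ belong to $H=L^2[0,1]$, with inner product $\langle\cdot,\cdot\rangle$.

Least squares methods for (1) were developed in [5,6] and quantile regression in [7]. The exponential squared loss (ESL) $1-\exp(-t^2/h)$ was used by Wang et al. [8] for linear models and by Yu et al. [9] for semi-functional models. Sun and Liu [10] applied it to (1). For covariates with finite fourth moments, their main theorem states that a local maximizer of the ESL criterion satisfies

$$\|\hat\alpha-\alpha_0\|^2+\sum_{j=1}^p\|\hat\beta_j-\beta_{0j}\|^2=O_p\big(n^{-\frac{2r}{2r+1}}+n^{-\frac{2b-1}{a+2b}}\big). \tag{2}$$

For the semi-functional model with bounded, conditionally centered curves and normal errors, Guo et al. [11] showed that each component has the prediction rate it would have if the other were known.

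These results concern covariates of finite variance. So does the principal component theory of Kokoszka et al. [12] for tail indices between 2 and 4. In parametric models, regressors of infinite variance are known to accelerate estimation; see Davis et al. [13] for autoregressions and the replica calculations of Adomaityte et al. [14] for elliptical designs. We know of no published rates of this kind for (1).

The aim of this article is to improve (2) and to carry it over to such covariates. We assume symmetric errors, and we impose moment and identifiability conditions only on rescaled covariates. Theorem 1 bounds the errors of a new ESL estimator for arbitrary scales, without an eigenvalue gap condition. With constant scales it already sharpens both parts of (2). Theorems 2 and 3 give the minimax rates for power-law scales, which show three effects.

1. With independent scales, each component has a rate determined by its own smoothness and tail index. It is faster than the classical rate when the index is below 2.
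2. With a common scale of infinite variance, the smoother component is slowed down by the rougher one.
3. With a common scale, $p=1$ and the slope as the smoother component, the slope exponent changes again at tail index $1/2$. This does not happen for $p\ge2$.

Theorem 2 lists the cases that need a sign symmetry of $X$. It also states a restriction that arises when the eigenfunctions are estimated. Theorem 3 omits the transition point in the third item.

Several ingredients are borrowed. These are the selection of extreme design points [15], differencing to remove a smooth component [16], principal components of normalized curves [17], comparison of estimates across resolutions [18], and the choice of a robust loss parameter as in S-estimation [19]. The lower bounds use the van Trees inequality [20] and the elementary matrix factors of tangential interpolation [21].

Section 2 describes the estimators and Section 3 states the results. Section 4 discusses computation and tuning, and Section 5 concludes. The proofs are in the Appendix.

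## 2 Estimation procedure

Let $\{Y_i,Z_i,U_i,X_i\}_{i=1}^n$ be independent copies of $(Y,Z,U,X)$. Choose two known functions $A\ge1$ and $B\ge1$ of $(Z,U,X)$, called the *scales*, and put $\tilde Z=Z/A$ and $\tilde X=X/B$. For light tails one takes $A=B=1$. For heavy tails a natural choice is $B=\max(1,\|X\|)$, with $A=\max(1,\|Z\|)$ or $A=B$. With $a,b,r$ as in Section 3, write

$$q=\lceil r\rceil,\qquad s=(a+2b-1)/2 .$$

The number $s$ measures the smoothness of the functional component and is to be compared with $r$.

Let $\psi_h(t)=\exp(-t^2/h)$. An *ESL fit* of responses $y_i$ by a finite-dimensional linear family $f_i(\theta)$ is any measurable choice of $\theta$ at which $\sum_i\psi_h(y_i-f_i(\theta))$ is within 1 of its supremum.

Split the sample into parts $\mathcal I_0,\dots,\mathcal I_3$ of size $\lfloor n/4\rfloor$. The tuning parameters are a constant $\Lambda$, integers $m\ge1$ and $K=2^J$, and subsets $\mathcal S_1\subset\mathcal I_1$ and $\mathcal S_2\subset\mathcal I_2$ of sizes $k_1$ and $k_2$. The last four may depend on the scales observed in $\mathcal I_1\cup\mathcal I_2$, but on no other data. Put

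$$\tau_1=\max_{\mathcal S_1}\frac1{B_i},\quad \rho_1=\max_{\mathcal S_1}\frac{A_i}{B_i},\quad \tau_2=\max_{\mathcal S_2}\frac1{A_i},\quad \rho_2=\max_{\mathcal S_2}\frac{B_i}{A_i}.$$

**Step 0 (basis).** Let $V_m$ be spanned by the $m$ leading eigenfunctions of $\hat S=|\mathcal I_0|^{-1}\sum_{\mathcal I_0}\tilde X_i\otimes\tilde X_i$, and set $\bar m=\lfloor(n/\log n)^{1/(2b-a)}\rfloor$. If the population eigenfunctions are known, use them instead and set $\bar m=\infty$.

**Step 1 (slope).** Order $\mathcal S_1$ by $U_i$ and form $k'=\lfloor k_1/(pq+1)\rfloor$ consecutive groups of size $pq+1$. Keep the $\lceil k'/2\rceil$ groups in which $U_i$ has the shortest range. In each group choose a unit vector $(c_i)$, depending only on the group's $(A_i,B_i,U_i,Z_i)$, that solves the $pq$ equations

$$\sum_ic_iB_i^{-1}Z_iU_i^{\,l}=0,\qquad l=0,\dots,q-1. \tag{3}$$

Put $\bar Y=\sum_ic_iY_i/B_i$ and $\bar X=\sum_ic_i\tilde X_i$. The estimator $\hat\alpha$ is an ESL fit of the $\bar Y$ by $\langle\bar X,\alpha\rangle$, $\alpha\in V_m$, with

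$$h=\Lambda(\tau_1+\rho_1k_1^{-r}+m^{-s})^2 .$$

**Step 2 (varying coefficients).** Let $I$ be a dyadic interval of length $2^{-l}$, $0\le l\le J$. Use the $i\in\mathcal S_2$ with $U_i\in I$ to fit $(Y_i-\langle X_i,\hat\alpha\rangle)/A_i$ by $\tilde Z_i^TP(U_i)$, where $P$ is an $\mathbb R^p$-valued polynomial of degree below $q$. Let $\tilde P_I$ be an ESL fit with

$$h=\Lambda^2(\tau_2+\rho_2m^{-s}+2^{-lr})^2 .$$

Now proceed from long to short intervals. With $I'$ the parent of $I$, set

$$\hat P_I=\begin{cases}\tilde P_I,&\text{if }\sup_I\|\tilde P_I-\hat P_{I'}\|\le\Lambda^22^{-lr},\\ \hat P_{I'},&\text{otherwise},\end{cases} \tag{4}$$

where $\hat P_{I'}=0$ for $I=[0,1]$. On each dyadic interval $I$ of length $1/K$, define $\hat\beta=\hat P_I$.

**Step 3 (close pairs).** This step is used only when $p=1$ and $A=B$. Let $g$ be a power of two, and divide $[0,1]$ into $Kg$ equal cells. Among the $i\in\mathcal I_3$ with $B_i\ge K^rg$, take the first two from every cell that contains at least two. This gives $k_3$ pairs.

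Replace $Y_i$ by $Y_i-Z_i\hat\beta(U_i)$, and form $(\bar Y,\bar X)$ for each pair, using (3) with $l=0$ only. Put $m^*=\min(\lfloor k_3/\Lambda\rfloor,\bar m)$ and $h_0=K^{-2r}g^{-2}$. Compute ESL fits over $V_{m^*}$ with $h=h_0,4h_0,4^2h_0,\dots$. The estimator $\hat\alpha^*$ is the first fit whose average loss $1-\psi_h$ is at most $1/\Lambda$. If $k_3<2\Lambda$, set $\hat\alpha^*=0$.

## 3 Theoretical results

The true functions are $\alpha_0$ and $\beta_0$. The symbol $\|\cdot\|$ denotes the $L^2$, Euclidean or operator norm. We write $a_n\sim b_n$ if $a_n/b_n$ stays between two positive constants, and $c,C$ denote positive constants that may change between occurrences. Let

$$W=(A,B,U),\qquad S=E(\tilde X\otimes\tilde X),\qquad \|v\|_S^2=\langle v,Sv\rangle.$$

We use the following conditions, in which $L\ge1$ is fixed and $v\in H$ is arbitrary.

**(C1)** $E(\|\tilde Z\|^4\mid W)\le L$ and $E(\langle\tilde X,v\rangle^4\mid W)\le L\|v\|_S^4$.

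**(C2)** The operator $S$ has an orthonormal eigenbasis $\{\phi_j\}$ with eigenvalues $L^{-1}j^{-a}\le\lambda_j\le Lj^{-a}$. The coefficients $\gamma_j=\langle\alpha_0,\phi_j\rangle$ satisfy $|\gamma_j|\le Lj^{-b}$. Here $a>1$ and $b>a/2+1$.

**(C3)** The eigenvalues of $E(\tilde Z\tilde Z^T\mid W)$ are at least $L^{-1}$, and
$$E\{\mathrm{Var}(\langle\tilde X,v\rangle\mid W,Z)\mid W\}\ge L^{-1}\|v\|_S^2 .$$

**(C4)** Given $(A,B)$, the variable $U$ has a density between $L^{-1}$ and $L$ on $[0,1]$.

**(C5)** For some $r\ge1$, the derivatives of each $\beta_{0j}$ of orders $0,\dots,q-1$ are bounded by $L$. The last of them is Hölder continuous of order $r-q+1$ with constant $L$.

**(C6)** The error $\varepsilon$ is independent of $(Z,U,X)$ and symmetric about zero.

The next condition is assumed only where indicated.

**(C7)** $(W,Z,X)$ and $(W,Z,-X)$ have the same distribution.

**Theorem 1.** *Suppose that (C1)–(C6) hold. Put $\chi=1$; if (C7) holds, $\chi=0$ is also allowed. There are constants $\Lambda_0$ and $C$, depending only on $a,b,r,p,L$ and the distribution of $\varepsilon$, with the following property. Let $\Lambda\ge\Lambda_0$, $m\le\bar m$, and*

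$$\Lambda m\le k_1,\qquad(\tau_1+\rho_1k_1^{-r})\sqrt{m/k_1}+\chi\rho_1k_1^{-r}\le m^{-s}, \tag{5}$$

$$\Lambda K\le k_2,\qquad(\tau_2+\rho_2m^{-s})\sqrt{K/k_2}+\chi\rho_2m^{-s}\le K^{-r}. \tag{6}$$

*Then, conditionally on the scales in $\mathcal I_1\cup\mathcal I_2$, there is an event $\mathcal E$ of probability at least $1-Ce^{-m}-C(\log n)^{-1/2}$ such that, for $j=1,\dots,p$,*

$$\|\hat\alpha-\alpha_0\|^2\,1_{\mathcal E}\le C\Lambda m^{1-2b},\qquad E\big(\|\hat\beta_j-\beta_{0j}\|^2\,1_{\mathcal E}\big)\le C\Lambda^4K^{-2r}.$$

**Remark 1.** Take $A=B=1$, $\mathcal S_1=\mathcal I_1$ and $\mathcal S_2=\mathcal I_2$. With $\chi=1$, conditions (5) and (6) allow $m\sim n^{1/(a+2b)}$ and $K\sim\min(n^{1/(2r+1)},m^{s/r})$. Hence, without (C7),

$$\|\hat\alpha-\alpha_0\|^2=O_p\big(n^{-\frac{2b-1}{a+2b}}\big),\qquad\|\hat\beta_j-\beta_{0j}\|^2=O_p\big(n^{-\frac{2r}{2r+1}}+n^{-\frac{a+2b-1}{a+2b}}\big).$$

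Both bounds sharpen (2), although for a different estimator. Unlike [10], we need no eigenvalue gaps and no curvature condition on the errors.

Three of our conditions ask for more than is stated in [10]. Condition (C1) is conditional and covers every direction $v$. Symmetry of $\varepsilon$ is equivalent to the condition $E\psi_h'(\varepsilon)=0$ of [10] imposed for all $h>0$. Condition (C3) has no counterpart there, but some condition of this type is indispensable. Indeed, if $Z_1=\langle X,\phi_1\rangle$, then $(\beta_1,\alpha)$ and $(\beta_1+c,\alpha-c\phi_1)$ give the same model.

We turn to heavy tails. A scale $R\ge1$ has *index* $\nu\in(0,2)$ if $P(R\ge t)\sim t^{-\nu}$ as $t\to\infty$, and it has *index 2* if $ER^2<\infty$. We consider two configurations and attach exponents $\mu_1,\mu_2$ to each.

**(T1)** $A$ and $B$ are independent, with indices $\nu_Z,\nu_X\in(0,2]$. Put
$$\mu_1=\frac1{s\nu_X+1},\qquad\mu_2=\frac1{r\nu_Z+1}.$$

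**(T2)** $A=B$, with index $\nu\in(0,2)$. With $\kappa=\min(r,s)$ and $\omega=\min(2,2\nu+p)$, put
$$\mu_1=\frac{\kappa\omega+1}{(\kappa\nu+1)(s\omega+1)},\qquad\mu_2=\frac{2\kappa+1}{(\kappa\nu+1)(2r+1)}.$$

**Theorem 2.** *Suppose that (C1)–(C6) and one of (T1), (T2) hold. Suppose also that $(2b-a)\mu_1<1$ or that the $\phi_j$ are known. Then the tuning parameters can be chosen so that*

$$\|\hat\alpha-\alpha_0\|^2=O_p\big(n^{-(2b-1)\mu_1}\big), \tag{7}$$

$$\|\hat\beta_j-\beta_{0j}\|^2=O_p\big(n^{-2r\mu_2}\big),\qquad j=1,\dots,p, \tag{8}$$

*with the following provisions.*

*(a) Under (T2) with $r<s$, the bound (7) requires (C7) if $\omega=2$. If $\omega<2$, it holds for $\hat\alpha^*$ in place of $\hat\alpha$, without (C7).*

*(b) The bound (8) requires (C7) under (T1) with $\nu_Z=2$ and under (T2) with $r>s$.*

*The bounds are uniform over all models with the same $a,b,r,p,L$ and the same distributions of $(A,B)$ and $\varepsilon$.*

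**Theorem 3.** *Fix a distribution of $(A,B)$ satisfying (T1) or (T2), and let $L\ge p^2+3$ and $\varepsilon$ be standard normal. There are a covariate distribution with these scales, meeting the requirements of (C1)–(C4) and (C7), and a constant $c>0$, such that for all large $n$*

$$\inf_{\tilde\alpha}\sup_{\alpha_0,\beta_0}P\big(\|\tilde\alpha-\alpha_0\|^2\ge cn^{-(2b-1)\mu_1}\big)\ge c,$$

$$\inf_{\tilde\beta_1}\sup_{\alpha_0,\beta_0}P\big(\|\tilde\beta_1-\beta_{01}\|^2\ge cn^{-2r\mu_2}\big)\ge c.$$

*The suprema are over the functions allowed by (C2) and (C5). The infima are over all estimators, including those that know the covariate distribution. For the first inequality we exclude (T2) with $p=1$, $\nu=1/2$ and $r<s$.*

**Remark 2.** Under (T2) with $\omega=2$, the rates are the two classical ones with $n$ replaced by

$$N=n^{(2\kappa+1)/(\kappa\nu+1)}.$$

This effective sample size grows faster than $n$ and is set by the rougher component. When $r\ne s$, the exponent of the smoother component is strictly smaller than under (T1) with the same indices.

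For example, let $a=2$, $b=3$, $r=3$ and $\nu=1$, and assume (C7). The minimax rates are $n^{-35/32}$ for the slope and $n^{-3/2}$ for the varying coefficients. For light-tailed covariates and the same $a,b,r$, the bound (2) is $n^{-5/8}$.

The case $\omega<2$ means $p=1$ and $\nu<1/2$. If $r<s$, the slope can then be estimated even faster than $N$ suggests. The gain comes from pairs of extreme observations with nearly equal $U_i$, which Step 3 uses.

**Remark 3.** Student-type covariates satisfy our conditions. Let $(Z,X)=R(Z^\circ,X^\circ)$, where $R,Z^\circ,X^\circ,U$ are independent, $\nu/R^2$ is chi-squared with $\nu<2$ degrees of freedom, and $U$ is uniform. Let $Z^\circ$ be standard normal and $X^\circ$ centered Gaussian with eigenvalues of order $j^{-a}$. Take $A=B=\max(1,\|X\|)$, so that (T2), (C4) and (C7) hold.

Given $B=t>1$, the law of $X^\circ$ has a density with respect to its Gaussian law. Uniformly in $t$, this density is at most $C\|X^\circ\|^\nu$ and is bounded below on each fixed annulus. The event $B=1$ has positive probability and implies $R\le1/\|X^\circ\|$. Since $\|X^\circ\|$ has all positive and negative moments, Hölder's inequality gives the upper moment bounds, and restriction to a large annulus gives the lower ones. Hence (C1) and (C3) hold. By sign symmetry of the scores, $S$ has the eigenfunctions of $X^\circ$, with eigenvalues of the same order.

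## 4 Computational issue

### 4.1 Algorithm implementation

Apart from the ESL fits, the procedure involves only an eigendecomposition, sorting, small linear systems and comparisons of polynomials. The fits in Step 2 have the fixed dimension $pq$, while those in Steps 1 and 3 have dimensions $m$ and $m^*$. The Newton–Raphson iteration of [10] can be applied to each of them. Our theory covers every approximate global maximizer, but we do not prove that this iteration finds one.

### 4.2 Selection of tuning parameters

Once $a,b,r,\Lambda$ and $\chi$ are specified, (5) and (6) can be checked from the data. Enlarging $\mathcal S_1$ to $\{i\in\mathcal I_1:1/B_i\le\tau_1,\ A_i/B_i\le\rho_1\}$ preserves (5), so at most $n^2$ sets need to be examined. The same applies to $\mathcal S_2$.

One may therefore take the largest admissible $m\le\bar m$, and then the largest admissible $K$. With probability tending to one, these are at least as large as the values used for the same $\chi$ in the proof of Theorem 2. Outside the case that needs Step 3, this rule attains the rates of Theorem 2 without knowledge of the tail indices, or of which of (T1) and (T2) holds.

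## 5 Concluding remarks

We have extended ESL estimation in the VCPFLRM to covariates with arbitrary observed scales. For power-law scales we have identified the minimax rates, subject to the provisions of Theorems 2 and 3. Heavy-tailed covariates make both components easier to estimate, but a shared scale links their rates.

Some cases remain open. Where Theorem 2 needs (C7), Theorem 1 still gives a bound without it, but we do not claim that this bound is optimal. We have not determined the rates for unknown eigenfunctions when $(2b-a)\mu_1\ge1$, or the exact slope rate at the point excluded from Theorem 3. Adaptation to unknown smoothness and a numerical study are also left for future work.

## Appendix

We use three standard facts.

**(F1)** For $k$ independent observations and a class of sets of VC dimension $V$, the largest deviation of an empirical frequency from its mean has expectation at most $C\sqrt{V/k}$ [22, Section 8.3]. The symmetrization proof does not require identical distributions.

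**(F2)** Let $T$ be the supremum, over a separable class, of the absolute value of a sum of centered functions of independent observations. Suppose that each term is bounded by 2 and each sum has variance at most $V$. Then $P\{T>2ET+C(\sqrt{Vt}+t)\}\le e^{-t}$ for $t>0$ [23].

**(F3)** There is $c_0>0$ such that an $M\times k$ matrix of independent random signs, $k\le c_0M$, has smallest singular value at least $\sqrt M/2$ with probability at least $1-2e^{-cM}$ [22, Theorem 4.6.1].

### A.1 Upper bounds

**Lemma A1.** *Let $y_i=x_i^T\theta_0+\xi_i+\Delta_i$, $i\le k$, where the triples $(x_i,\xi_i,\Delta_i)$ are independent and $x_i\in\mathbb R^d$. Suppose that, for some $L_1\ge1$ and all $i$ and $v$,*

$$E(x_i^Tv)^2\ge L_1^{-1}\|v\|^2,\qquad E(x_i^Tv)^4\le L_1\|v\|^4. \tag{A1}$$

*There are $\delta,c,C>0$, depending only on $L_1$, such that the following hold for $d\le t\le\delta k$.*

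*(i) Suppose that $(x_i,\xi_i)$ has the same law as $(x_i,-\xi_i)$ or as $(-x_i,\xi_i)$. Suppose also that $P(|\xi_i|>\sqrt h/2)\le\delta$ and $E\Delta_i^2\le\sigma^2\le\delta h$. Then, with probability at least $1-Ce^{-t}$, every ESL fit satisfies $\|\hat\theta-\theta_0\|\le C(\sqrt{ht/k}+\sigma)$.*

*(ii) With probability at least $1-e^{-t}$, we have $k^{-1}\sum_i\{1-\psi_1(x_i^Tv)\}\ge c$ for all $\|v\|\ge1$.*

**Proof.** By rescaling, assume $h=1$. Put

$$D(\xi,u)=\psi_1(\xi)-\psi_1(\xi-u),\qquad G_k(v)=k^{-1}\sum_iD(\xi_i+\Delta_i,x_i^Tv),\qquad G=EG_k.$$

The vector $\hat v=\hat\theta-\theta_0$ satisfies $G_k(\hat v)\le1/k$.

We first bound $G$ from below. Either symmetry gives $ED(\xi_i,x_i^Tv)=E\bar D(\xi_i,x_i^Tv)$, where

$$\bar D(\xi,u)=\tfrac12\{D(\xi,u)+D(\xi,-u)\}=e^{-\xi^2}\{1-e^{-u^2}\cosh(2\xi u)\}.$$

Since $|\psi_1''|\le2$, we have $|\bar D|\le\min(u^2,1)$. For $|\xi|\le1/2$, the inequality $\cosh u\le e^{u^2/2}$ gives $\bar D\ge\min(u^2,1)/4$.

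Write $\bar v=\min(\|v\|,1)$. By (A1) and the Paley–Zygmund inequality,

$$E\min\{(x_i^Tv)^2,1\}\ge c\bar v^2,\qquad E\min\{(x_i^Tv)^4,1\}\le L_1\bar v^4.$$

The Cauchy–Schwarz inequality then yields $E\bar D\ge(c-C\sqrt\delta)\bar v^2$. Also $|\partial D/\partial\xi|\le2\min(|u|,1)$. For small $\delta$ we obtain

$$G(v)\ge c\bar v^2-C\sigma\bar v. \tag{A2}$$

Next, $\psi_1(y-x^Tv)=\int_0^11\{|y-x^Tv|<\sqrt{-\log w}\}\,dw$, and these slabs form a class of VC dimension at most $Cd$. By (F1) and the bounded differences inequality, $\sup_v|G_k-G|\le C\sqrt{t/k}$ with probability at least $1-e^{-t}$. With (A2) and small $\delta$, this gives $G_k(v)\ge c>1/k$ for all $\|v\|\ge1$. Thus $\|\hat v\|<1$. The special case $\xi_i=\Delta_i=0$ proves (ii).

Finally, let $T(R)=\sup_{\|v\|\le R}|G_k-G|$. The function $D(\xi,\cdot)$ is 1-Lipschitz and vanishes at 0. Symmetrization and contraction therefore give $ET(R)\le CR\sqrt{d/k}$. Put $R_l=2^l\sqrt{t/k}$ and apply (F2) with $2^lt$ in place of $t$. With probability at least $1-Ce^{-t}$, we get $T(R_l)\le C2^{-l/2}R_l^2$ for all $l\ge1$. If $R_{l-1}<\|\hat v\|\le R_l$, then (A2) implies

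$$cR_l^2\le C\sigma R_l+C2^{-l/2}R_l^2+R_0^2 .$$

Hence $l\le C$ or $R_l\le C\sigma$, which proves (i). □

**Lemma A2.** *Assume (C1) and (C2), and let $m\le\bar m$. Let $\alpha^\perp$ be the component of $\alpha_0$ orthogonal to $V_m$. With probability at least $1-C(\log n)^{-1/2}$,*

$$\|v\|^2\le Cm^a\|v\|_S^2\ \ (v\in V_m),\qquad\|\alpha^\perp\|^2\le Cm^{1-2b},\qquad\|\alpha^\perp\|_S^2\le Cm^{-2s}.$$

**Proof.** For known eigenfunctions this is immediate from (C2). Otherwise put $\lambda=m^{-a}$ and $T=S+\lambda I$. By (C1) and Minkowski's inequality,

$$E\|T^{-1/2}\tilde X\|^4\le L\Big(\sum_j\frac{\lambda_j}{\lambda_j+\lambda}\Big)^2\le Cm^2 .$$

Computing variances, in the Hilbert–Schmidt norm for the first bound, we get

$$E\|T^{-1/2}(\hat S-S)T^{-1/2}\|^2\le\frac{Cm^2}n,\qquad E\|T^{-1/2}(\hat S-S)\phi_j\|^2\le\frac{C\lambda_jm}n. \tag{A3}$$

Since $2b-a>2$, we have $m^2\le n/\log n$. Thus, with probability at least $1-C/\log n$,

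$$|\langle v,(\hat S-S)v\rangle|\le(8L)^{-1}(\|v\|_S^2+\lambda\|v\|^2)\quad\text{for all }v.$$

On this event, the min–max principle shows that the ordered eigenvalues of $\hat S$ satisfy $\hat\lambda_m\ge3\lambda/(4L)$ and $\hat\lambda_{m+1}\le2L\lambda$. Consequently $\|v\|_S^2\ge c\lambda\|v\|^2$ on $V_m$ and $\|v\|_S^2\le C\lambda\|v\|^2$ on $V_m^\perp$. It remains to bound $\|\alpha^\perp\|$.

Let $Q$ be the orthogonal projection onto $V_m^\perp$, so that $\|QT^{1/2}\|^2\le C\lambda$. For $j\le m'=(4L^2)^{-1/a}m$, we have $\lambda_j\ge2\hat\lambda_{m+1}$. The identity $(\lambda_j-\hat S)Q\phi_j=Q(S-\hat S)\phi_j$ then gives

$$\|Q\phi_j\|\le C\sqrt\lambda\,\lambda_j^{-1}\|T^{-1/2}(\hat S-S)\phi_j\|.$$

Since $\sum_{j>m'}\gamma_j^2\le Cm^{1-2b}$, it follows that

$$\|\alpha^\perp\|\le C\sqrt\lambda\,\Upsilon+Cm^{1/2-b},\qquad\Upsilon=\sum_{j\le m'}|\gamma_j|\lambda_j^{-1}\|T^{-1/2}(\hat S-S)\phi_j\|.$$

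By (A3) and $b>a/2+1$, we have $E\Upsilon\le C\sqrt{m/n}\sum_jj^{a/2-b}\le C\sqrt{m/n}$. Hence

$$P(\sqrt\lambda\,\Upsilon>m^{1/2-b})\le C(m^{2b-a}/n)^{1/2}\le C(\log n)^{-1/2}.\qquad\square$$

**Lemma A3.** *Assume (C1) and (C3). Conditionally on all $W_i$, each $\bar X$ formed in Step 1 or Step 3 satisfies $E\langle\bar X,v\rangle^2\ge c\|v\|_S^2$ and $E\langle\bar X,v\rangle^4\le C\|v\|_S^4$.*

**Proof.** The second bound follows from (C1), because $|c_i|\le1$ and a group has at most $pq+1$ members.

For the first, let $\|v\|_S=1$ and $v_i=\mathrm{Var}(\langle\tilde X_i,v\rangle\mid W_i,Z_i)$. The $v_i$ are conditionally independent, with $Ev_i\ge1/L$ and $Ev_i^2\le L$. By the Paley–Zygmund inequality, $P\{v_i\ge1/(2L)\}\ge1/(4L^3)$. Conditioning further on the $Z_i$ fixes the $c_i$, so

$$E\langle\bar X,v\rangle^2\ge E\sum_ic_i^2v_i\ge E\min_iv_i\ge c.\qquad\square$$

**Proof of Theorem 1.** We condition throughout on the scales in $\mathcal I_1\cup\mathcal I_2$. The constants do not depend on $\Lambda$.

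*The slope.* Condition also on the $W_i$, $i\in\mathcal I_1$, and on a realization of $\mathcal I_0$ for which Lemma A2 holds. The retained groups are then independent. There are at least $ck_1$ of them, and in each the range of $U_i$ is at most $2/k'\le C/k_1$. For each group,

$$\bar Y=\langle\bar X,\alpha_0-\alpha^\perp\rangle+\bar\varepsilon+\bar\beta+\langle\bar X,\alpha^\perp\rangle, \tag{A4}$$

where $\bar\varepsilon=\sum c_i\varepsilon_i/B_i$ and $\bar\beta=\sum c_iB_i^{-1}Z_i^T\beta_0(U_i)$. By (3), a Taylor polynomial of degree $q-1$ may be subtracted from $\beta_0$ in $\bar\beta$. Hence

$$E\bar\beta^2\le C\rho_1^2k_1^{-2r},\qquad E\langle\bar X,\alpha^\perp\rangle^2\le Cm^{-2s},\qquad|\bar\varepsilon|\le\tau_1\sum|\varepsilon_i|.$$

Parametrize $V_m$ by a basis that is orthonormal for $\|\cdot\|_S$. Then (A1) holds by Lemma A3.

If $\chi=1$, take $\xi=\bar\varepsilon$, which is symmetric given the covariates. If $\chi=0$, take $\xi=\bar\varepsilon+\bar\beta$. By (C7), changing the signs of all curves in the group preserves the joint law, reverses $\bar X$ and leaves $\xi$ unchanged. In both cases let $\Delta$ collect the remaining error terms of (A4).

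For large $\Lambda$, Lemma A1(i) applies with $t=m$ and $\sigma=C(m^{-s}+\chi\rho_1k_1^{-r})$. By (5),

$$\|\hat\alpha-(\alpha_0-\alpha^\perp)\|_S\le C\sqrt\Lambda\,m^{-s}$$

with probability at least $1-Ce^{-m}$. Let $\mathcal E$ be the event that this bound and Lemma A2 both hold. On $\mathcal E$,

$$\|\hat\alpha-\alpha_0\|_S^2\le C\Lambda m^{-2s},\qquad\|\hat\alpha-\alpha_0\|^2\le C\Lambda m^{a-2s}=C\Lambda m^{1-2b}.$$

*The varying coefficients.* Fix a realization of $\mathcal I_0\cup\mathcal I_1$ in $\mathcal E$, and a dyadic interval $I$ of length $2^{-l}$. Let $k_I$ count the $i\in\mathcal S_2$ with $U_i\in I$. For large $\Lambda$, (C4), (6) and Chernoff's inequality give $k_I\ge k_22^{-l}/(2L)$ with probability at least $1-\exp(-2^{J-l})$.

Condition on which observations fall in $I$. Their relative positions $t_i\in[0,1]$ within $I$ have densities at least $L^{-2}$. By (C1) and (C3), the vectors $x_i=\tilde Z_i\otimes(1,t_i,\dots,t_i^{q-1})^T$ satisfy (A1).

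Let $P_I$ be a Taylor polynomial of $\beta_0$ on $I$ of degree $q-1$. The response in Step 2 equals

$$\tilde Z_i^TP_I(U_i)+\frac{\varepsilon_i}{A_i}+\frac{B_i}{A_i}\langle\tilde X_i,\alpha_0-\hat\alpha\rangle+\tilde Z_i^T(\beta_0-P_I)(U_i).$$

The second term is at most $\tau_2|\varepsilon_i|$ in absolute value. The third and fourth have mean squares at most $C\Lambda\rho_2^2m^{-2s}$ and $C2^{-2lr}$.

Let $\xi_i$ be the second term if $\chi=1$, and the sum of the second and third terms if $\chi=0$. In either case $(x_i,\xi_i)$ has the law of $(x_i,-\xi_i)$. Apply Lemma A1(i) with $t=pq2^{J-l}$, for which $t/k_I\le CK/k_2\le C/\Lambda$. By (6), with probability at least $1-C\exp(-2^{J-l})$,

$$\sup_I\|\tilde P_I-\beta_0\|\le C\Lambda2^{-lr}. \tag{A5}$$

Now fix $I$ of length $1/K$, with dyadic ancestors $I_0\supset\dots\supset I_J=I$. Let $l^*$ be the first level at which (A5) fails, with $l^*=J+1$ if there is none. For large $\Lambda$, rule (4) accepts every fit at the levels below $l^*$. Each later level $l$ changes the estimate on $I$ by at most $\Lambda^22^{-lr}$. Thus $\sup_I\|\hat\beta-\beta_0\|\le C\Lambda^22^{-l^*r}$, and

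$$E\sup_I\|\hat\beta-\beta_0\|^2\le C\Lambda^4K^{-2r}\Big\{1+\sum_{l=0}^J2^{2r(J-l)}e^{-2^{J-l}}\Big\}\le C\Lambda^4K^{-2r}. \tag{A6}$$

Integration over $[0,1]$ completes the proof. □

**Proof of Theorem 2.** Fix a sufficiently large $\Lambda$. It is enough to verify (5) and (6) up to constant factors, because they then hold exactly after $m$, and afterwards $K$, are reduced by constant factors. The sets below have binomial sizes with diverging means, so their sizes have the order of those means with probability tending to one. In every case $m\to\infty$ and $m\le Cn^{\mu_1}$, so $m\le\bar m$ for large $n$.

*Configuration (T1).* Choose $t_0$ with $P(A\le t_0)>0$ and $P(B\le t_0)>0$.

If $\nu_X<2$, let $\mathcal S_1=\{i\in\mathcal I_1:A_i\le t_0,\ B_i\ge n^{s\mu_1}\}$. Then $k_1\sim n^{\mu_1}$ and $\tau_1+\rho_1\le Cn^{-s\mu_1}$. If $\nu_X=2$, let $\mathcal S_1=\{i\in\mathcal I_1:A_i\le t_0\}$, so that $k_1\sim n$ and $\tau_1+\rho_1\le C$. In both cases (5) holds with $\chi=1$ and $m\sim n^{\mu_1}$.

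If $\nu_Z<2$, let $\mathcal S_2=\{i\in\mathcal I_2:B_i\le t_0,\ A_i\ge n^{r\mu_2}\}$. Then $k_2\sim n^{\mu_2}$ and $\tau_2+\rho_2\le Cn^{-r\mu_2}$, so (6) holds with $\chi=1$ and $K\sim n^{\mu_2}$. If $\nu_Z=2$, let $\mathcal S_2=\{i\in\mathcal I_2:B_i\le t_0\}$. Then (6) holds with $\chi=0$ and $K\sim n^{\mu_2}$, or with $\chi=1$ and $K\sim\min(n^{\mu_2},m^{s/r})$. Theorem 1 gives the claims.

*Configuration (T2).* Put $k=n^{1/(\kappa\nu+1)}$, and let $\mathcal S_1,\mathcal S_2$ consist of the observations with $B_i\ge k^\kappa$. Then $k_1\sim k_2\sim k$, $\rho_1=\rho_2=1$ and $\tau_1,\tau_2\le k^{-\kappa}$. Conditions (5) and (6) hold with

$$m\sim k^{\kappa/s},\qquad K\sim k^{\kappa/r}\qquad(\chi=1), \tag{A7}$$

and also with

$$m\sim k^{\frac{2\kappa+1}{2s+1}},\qquad K\sim k^{\frac{2\kappa+1}{2r+1}}\qquad(\chi=0).$$

The first choice proves (7) for $s\le r$ and (8) for $r\le s$. The second proves the cases in which (C7) is assumed.

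*Close pairs.* It remains to treat $r<s$, $p=1$ and $\omega=2\nu+1<2$. Use (A7), so that $K^{r\nu+1}\sim n$, and choose $g\sim K^{(s-r)/(s\omega+1)}$. Then

$$Kg^{-\omega}\sim n^{\mu_1},\qquad h_0\sim n^{-2s\mu_1}.$$

By (C4), the number of retained observations in a cell is binomial with mean of order $g^{-\nu-1}$. Hence $Ek_3\sim Kg\cdot g^{-2\nu-2}\sim n^{\mu_1}$. Increasing functions of distinct multinomial counts are nonpositively correlated [24], so $\mathrm{Var}(k_3)\le Ek_3$. Therefore $k_3\sim m^*\sim n^{\mu_1}$ with probability tending to one. Since $m^*$ is independent of $\mathcal I_0$, Lemma A2 applies to $V_{m^*}$.

Decomposition (A4) holds for a pair $(i,j)$, now with

$$\bar\beta=c_i\tilde Z_i\{(\beta_0-\hat\beta)(U_i)-(\beta_0-\hat\beta)(U_j)\}.$$

The two points lie in one dyadic interval $I$ of length $1/K$, at distance at most $1/(Kg)$. On $I$, the function $\beta_0-P_I$ has Lipschitz constant at most $CK^{1-r}$. The polynomial $\hat P_I-P_I$ has Lipschitz constant at most $CK\sup_I|\hat P_I-P_I|$. Thus

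$$|\bar\beta|\le Cg^{-1}|\tilde Z_i|\big(K^{-r}+\sup_I|\hat\beta-\beta_0|\big).$$

Condition on the $W_i$, $i\in\mathcal I_3$, and restrict to the events obtained so far, whose probability tends to one. By (A6) and Lemmas A2 and A3, both $\bar\beta$ and $\langle\bar X,\alpha^\perp\rangle$ have mean square at most $Ch_0$. Moreover $|\bar\varepsilon|\le\sqrt{h_0}(|\varepsilon_i|+|\varepsilon_j|)$. The expected average loss of $\alpha_0-\alpha^\perp$ at $h=4^lh_0$ therefore tends to zero as $l\to\infty$, uniformly in $n$.

Let $h^*$ be the first grid value at which the average loss of $\alpha_0-\alpha^\perp$ is at most $1/(2\Lambda)$. By Markov's inequality, $h^*=O_p(h_0)$. Since $1/k_3\le1/(2\Lambda)$, Step 3 stops at some $h\le h^*$. The loss decreases in $h$, so $\hat\alpha^*$ has average loss at most $1/\Lambda$ at $h^*$.

Put $v=\hat\alpha^*-(\alpha_0-\alpha^\perp)$. The inequality $1-\psi_h(u-u')\le2\{1-\psi_h(u)\}+2\{1-\psi_h(u')\}$ gives

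$$k_3^{-1}\sum_{\text{pairs}}\{1-\psi_{h^*}(\langle\bar X,v\rangle)\}\le3/\Lambda.$$

For large $\Lambda$, Lemma A3 and Lemma A1(ii) with $t=m^*$ force $\|v\|_S^2\le h^*$ with probability tending to one. By Lemma A2,

$$\|\hat\alpha^*-\alpha_0\|^2=O_p\big((m^*)^ah_0+(m^*)^{1-2b}\big)=O_p\big(n^{-(2b-1)\mu_1}\big).\qquad\square$$

### A.2 Lower bounds

We use the following design, all of whose ingredients are independent. The pair $(A,B)$ has the given law, $U$ is uniform, and $\tilde X=\sum_jj^{-a/2}\eta_j\phi_j$ with random signs $\eta_j$. If $p=1$, then $\tilde Z$ is a random sign. If $p\ge2$, then $(\tilde Z_1,\tilde Z_2)$ is uniform on the unit circle and the other coordinates are random signs.

The scales are fixed multiples of $\|Z\|$ and $\|X\|$, so they are functions of the covariates. The design requirements of (C1)–(C4) and (C7) hold. We shall use that a scale $R$ of index $\nu\in(0,2]$ satisfies

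$$P(R>t)\le Ct^{-\nu},\qquad E(R^2;R\le t)\le Ct^{2-\nu},\qquad t>0. \tag{A8}$$

**Lemma A4.** *Consider a submodel $Y_i=\sum_l\theta_lx_{il}+\varepsilon_i$ with standard normal errors and finitely many $\theta_l\in[-1,1]$, where the $x_{il}$ are functions of the covariates. Put*

$$\Gamma_l=\min_{u:\,u_l=1}\Big\{\|u\|^2+\sum_i\Big(\sum_{l'}u_{l'}x_{il'}\Big)^2\Big\}.$$

*Suppose that $P(\Gamma_l\le C_0)\ge1/2$ for all $l$ in a set $\mathcal L$. Then every estimator $\tilde\theta$ satisfies*

$$\sup_\theta P\Big\{\sum_{l\in\mathcal L}(\tilde\theta_l-\theta_l)^2\ge c|\mathcal L|\Big\}\ge c,$$

*where $c>0$ depends only on $C_0$.*

**Proof.** We may assume $|\tilde\theta_l|\le1$. Give the $\theta_l$ independent priors with density $\cos^2(\pi t/2)$ on $[-1,1]$, whose Fisher information is $\pi^2$, and condition on the covariates.

For $u_l=1$, let $\Psi$ be the derivative in direction $u$ of the log joint density of the responses and $\theta$. As in [20], integration by parts gives $E\{(\tilde\theta_l-\theta_l)\Psi\}=1$, while

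$$E\Psi^2=\pi^2\|u\|^2+\sum_i\Big(\sum_{l'}u_{l'}x_{il'}\Big)^2.$$

By the Cauchy–Schwarz inequality, the conditional Bayes risk for $\theta_l$ is at least $1/(\pi^2\Gamma_l)$. The average squared error over $\mathcal L$ thus lies in $[0,4]$ and has Bayes mean at least $1/(2\pi^2C_0)$. The claim follows. □

The next lemma measures how much of an observation's leverage remains when $\beta$ is unknown. Assume (T2), and put $K=\lceil n^{1/(r\nu+1)}\rceil$ and $\ell_i=B_iK^{-r}$. Let $z_i$ be the unit vector formed by the first $\min(p,2)$ coordinates of $\tilde Z_i$.

Fix a smooth function $0\le\Phi\le1$ that equals 1 on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. For an array $w$ of vectors $w_{le}\in\mathbb R^{\min(p,2)}$, define

$$f_w(u)=\sum_{l=0}^K\sum_{e=0}^nw_{le}\,\Phi(Ku-l)\Big(\frac{Ku-l}4\Big)^e,$$

$$\zeta_i^2=\min_w\Big[\|w\|^2+\sum_{j=1}^n\ell_j^2\{1(j=i)-z_j^Tf_w(U_j)\}^2\Big]. \tag{A9}$$

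**Lemma A5.** *Unless $p=1$ and $\nu=1/2$, for all $x\ge1$,*

$$nP(\zeta_i>x)\le CKx^{-\omega},\qquad nE(\zeta_i^2;\zeta_i\le x)\le CKx^{2-\omega}.$$

**Proof.** Let $\Theta$ be the minimum in (A9) under the constraint $z_i^Tf_w(U_i)=1$. It is independent of $\ell_i$. Since $w=0$ is allowed in (A9), we have $\zeta_i^2\le\min(\ell_i^2,\Theta)$. By (A8),

$$nP(\zeta_i>x)\le CKx^{-\nu}P(\Theta>x^2),\qquad x>0. \tag{A10}$$

We show that $E\Theta\le C$ if $p\ge2$, and that $P(\Theta>x^2)\le Cx^{-\nu-1}$ if $p=1$. The resulting tail exponents in (A10) are $\nu+2>2$ and $2\nu+1\ne2$, respectively. The first assertion then follows directly and the second by integration.

Condition on $U_i$, and let $l$ be an integer nearest to $KU_i$. Put

$$y_j=KU_j-l,\qquad d_j=|y_j-y_i|,\qquad\mathcal N=\{j\ne i:|y_j|<1\}.$$

For $j\ne i$ and $x,t>0$, (A8) gives

$$nP(j\in\mathcal N,\ \ell_j>x,\ d_j<t)\le Cx^{-\nu}\min(t,1). \tag{A11}$$

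*An interpolating function.* For $\mathcal K\subset\mathcal N$, construct a matrix polynomial $Q$ as follows. Start from the identity. For each $j\in\mathcal K$ in turn, let $P_j$ be a rank-one orthogonal projection whose range contains the current $Q(y_j)^Tz_j$, and multiply $Q(y)$ on the right by $I-P_j+(y-y_j)P_j$. The final polynomial satisfies

$$z_j^TQ(y_j)=0\quad(j\in\mathcal K),\qquad\det Q(y)=\prod_{j\in\mathcal K}(y-y_j).$$

Expand each factor in powers of $y/4$. The norms of its two coefficients sum to at most 5, so the corresponding sum for $Q$ is at most $5^{|\mathcal K|}$.

Put $v=Q(y_i)^Tz_i$, which is almost surely nonzero. With $y=Ku-l$, the function $\Phi(y)Q(y)v/\|v\|^2$ has the form $f_w$ and satisfies the constraint. Both $\|w\|$ and $\sup\|f_w\|$ are at most $5^{|\mathcal K|}/\|v\|$. Therefore

$$\Theta\le25^{|\mathcal K|}\,\|Q(y_i)^Tz_i\|^{-2}\Big(1+\sum_{j\in\mathcal N\setminus\mathcal K}\ell_j^2\Big). \tag{A12}$$

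*The case $p\ge2$.* Take $\mathcal K=\{j\in\mathcal N:\ell_j^2>1/d_j\}$. Then $Q$ does not involve $z_i$. For an invertible $2\times2$ matrix $F$, computing the area of $\{x:\|F^Tx\|\le1\}$ in polar coordinates gives $E\|F^Tz_i\|^{-2}=1/|\det F|$. Averaging (A12) over $z_i$ thus bounds the conditional mean of $\Theta$ by

$$\prod_{j\in\mathcal N}\{1+25\min(\ell_j^2,1/d_j)\}.$$

By independence and (A11),

$$E\Theta\le\exp\Big\{C\int_0^\infty x^{-\nu/2}\min(1,1/x)\,dx\Big\}\le C.$$

*The case $p=1$.* Here $\|Q(y_i)^Tz_i\|=\prod_{\mathcal K}d_j$. Taking $\mathcal K=\{j\in\mathcal N:\ell_j>1/d_j\}$ gives

$$\Theta\le\Pi:=\prod_{j\in\mathcal N}\{1+25\min(\ell_j^2,d_j^{-2})\}.$$

Since $(1+25t^2)^{1/2}-1\le25\min(t^2,t)$, independence and (A11) yield

$$E\Pi^{1/2}\le\exp\Big(C\int_0^1x^{1-\nu}dx+C\int_1^\infty x^{-\nu-1}dx\Big)\le C.$$

Let $x\ge2$, and define $\delta>0$ by $1/(2\delta^2)=1+1/\nu$. If $\Theta>x^2$, then (A12) with $\mathcal K=\emptyset$ gives $\sum_{\mathcal N}\ell_j^2>x^2/2$. There are two possibilities.

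First, all $\ell_j$, $j\in\mathcal N$, may be at most $\delta x$. The variables $(\delta x)^{-2}\ell_j^2\,1(j\in\mathcal N,\ell_j\le\delta x)$ are independent, lie in $[0,1]$, and have total mean at most $Cx^{-\nu}$. By Chernoff's inequality, their sum exceeds $1+1/\nu$ with probability at most $(Cx^{-\nu})^{1+1/\nu}\le Cx^{-\nu-1}$.

Second, some $j\in\mathcal N$ may have $\ell_j>\delta x$. Let $\Pi_{-j}\le\Pi$ be the product without its $j$th factor. Since $d_j\le2$, we have $x^2<\Pi\le29\,\Pi_{-j}/d_j^2$, and so $d_j<6\Pi_{-j}^{1/2}/x$. As $\Pi_{-j}$ is independent of observation $j$, (A11) and a union bound show that this has probability at most $Cx^{-\nu-1}E\Pi^{1/2}\le Cx^{-\nu-1}$. □

**Proof of Theorem 3.** We apply Lemma A4 to submodels built from the blocks

$$\alpha=(2M)^{-b}\sum_{j=M+1}^{2M}\theta_j\phi_j,\qquad\beta_1(u)=c_1K_0^{-r}\sum_{l=1}^{K_0}\theta'_l\,\Phi(2K_0u-2l+1). \tag{A13}$$

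Functions not mentioned in a submodel are zero. For a small $c_1>0$, these blocks satisfy (C2) and (C5) whenever the parameters lie in $[-1,1]$.

By orthogonality, the squared $L^2$ losses dominate $cM^{-2b}$ and $cK_0^{-2r-1}$ times the respective sums of squared parameter errors. If the parameters of a block satisfy the hypothesis of Lemma A4, we therefore obtain a lower bound of order $M^{1-2b}$ or $K_0^{-2r}$. Under (T2) we write $\nu_X=\nu_Z=\nu$.

*Case 1: $\beta$ under (T1), or under (T2) with $r\le s$.* Use only the second block, with $K_0=\lceil C_1n^{1/(r\nu_Z+1)}\rceil$. Taking $u$ to be the $l$th coordinate vector gives $\Gamma_l\le1+CK_0^{-2r}\sum A_i^2$, where the sum is over the $U_i$ in an interval of length $1/K_0$.

By (A8), for large $C_1$, the probability that one of these $A_i$ exceeds $K_0^r$ is at most $1/4$. The remaining terms contribute at most $CnK_0^{-r\nu_Z-1}\le C$ in expectation. Markov's inequality verifies the hypothesis of Lemma A4.

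*Case 2: $\alpha$ under (T1), or under (T2) with $s\le r$.* Use only the first block, with $M=\lceil C_1n^{1/(s\nu_X+1)}\rceil$. Its columns are $x_{ij}=B_i\delta_j\eta_{ij}$, where $\delta_j=(2M)^{-b}j^{-a/2}\sim M^{-s-1/2}$. Put $B_i^*=B_i$ and $\mathcal H=\{i:B_i^*>M^s\}$. For large $C_1$, (A8) gives

$$E|\mathcal H|\le\frac{c_0M}{20},\qquad E\sum_{i\notin\mathcal H}(B_i^*)^2\le CM^{2s+1}. \tag{A14}$$

Write the column of the target parameter as $(B_it_i)_i$. The $t_i$ are independent and centered, with $Et_i^2\le CM^{-2s-1}$. They are independent of the $B_i^*$ and of the signs in the other columns.

By (A14) and (F3), with probability at least $0.9-o(1)$ we can choose coefficients $u=(u_j)$ for the other columns such that

$$t_i':=t_i+\sum_ju_j\delta_j\eta_{ij}=0\quad(i\in\mathcal H),\qquad\|u\|^2\le CM^{2s}\sum_{i\in\mathcal H}t_i^2.$$

The choice depends only on the rows in $\mathcal H$, and the last bound has expectation at most $C$.

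Given the $B_i^*$ and those rows, the remaining $t_i'$ are independent and centered, with variances at most $CM^{-2s-1}(1+\|u\|^2)$. The conditional expectation of $\Gamma_l$ is therefore at most

$$C(1+\|u\|^2)\Big\{1+M^{-2s-1}\sum_{i\notin\mathcal H}(B_i^*)^2\Big\}. \tag{A15}$$

Apply Markov's inequality at level $0.1$ to the bound on $\|u\|^2$, to the sum in (A15), and conditionally to $\Gamma_l$. This gives $P(\Gamma_l\le C)\ge1/2$ for large $n$.

*Case 3: $\beta$ under (T2) with $r>s$.* Use both blocks in (A13), with $M$ as in Case 2 and $K_0=\lceil n^{\mu_2}\rceil$, so that $K_0^{2r+1}\sim M^{2s+1}$. Since $A=B$, the column of $\theta'_l$ is $(B_it_i)_i$, with

$$t_i=c_1K_0^{-r}\tilde Z_{i1}\Phi(2K_0U_i-2l+1),\qquad Et_i^2\le CK_0^{-2r-1}\le CM^{-2s-1}.$$

These $t_i$ have all the properties used in Case 2. That argument applies, with the whole slope block serving as the other columns.

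*Case 4: $\alpha$ under (T2) with $r<s$.* Use the slope block with $M=\lceil C_1n^{\mu_1}\rceil$. Let the first $\min(p,2)$ varying coefficients be $c_1K^{-r}f_w$, with $K$ as in Lemma A5 and all entries of $w$ in $[-1,1]$. Condition (C5) holds for small $c_1$. Indeed, at most two bumps overlap, and each derivative of $\sum_ew_{le}(y/4)^e$ is bounded on $[-1,1]$, uniformly in $w$ and $n$.

Put $B_i^*=K^r\zeta_i$ and $x=M^sK^{-r}$, which exceeds 1 for large $n$. By the definition of $\mu_1$,

$$Kx^{-\omega}=K^{r\omega+1}M^{-s\omega}\le CM/C_1.$$

Lemma A5 thus gives (A14) for these $B_i^*$ when $C_1$ is large. The $B_i^*$ do not involve the signs $\eta_{ij}$, so we may construct $u$ and $t_i'$ as in Case 2.

Let $w^{(i)}$ be the minimizer in (A9). In the definition of $\Gamma_l$, give the new parameters the direction

$$w=-c_1^{-1}K^r\sum_it_i'\,w^{(i)}.$$

The entry in row $j$ becomes

$$K^r\ell_j\sum_it_i'\{1(j=i)-z_j^Tf_{w^{(i)}}(U_j)\}.$$

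Condition on all $(B_i,U_i,Z_i)$ and on the rows in $\mathcal H$. The $t_i'$ vanish on $\mathcal H$ and are independent and centered off $\mathcal H$, so all cross terms have mean zero. By (A9), the conditional expectation of $\|w\|^2$ plus the sum of the squared rows is at most

$$CK^{2r}\sum_{i\notin\mathcal H}\zeta_i^2\,E(t_i')^2=C\sum_{i\notin\mathcal H}(B_i^*)^2\,E(t_i')^2.$$

Hence (A15) holds again, and the argument ends as in Case 2.

In each case the target block has $M\sim n^{\mu_1}$ or $K_0\sim n^{\mu_2}$. Lemma A4 therefore gives the two lower bounds of Theorem 3. □
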